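# A Strong Law of Large Numbers for Stochastic Gradient Algorithms on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard convergence proofs for SGD control a moment of order greater than one of the stochastic gradient, either by assumption or, as in Nguyen et al. (2018), through uniform smoothness of the losses. We show that for convex losses on $\mathbb R^d$ and i.i.d. samples this control is unnecessary. If the expected loss is finite, grows at most quadratically and has a nonempty bounded set of minimizers, then unmodified SGD with learning rates $c/t$ converges to that set with probability one. The same holds for Hogwild! with inconsistent reads and delays up to $t/\ln^2 t$. We determine exactly which deterministic learning rates make SGD converge on all such problems. Rates $c/t^q$ with $0<q<1$ can diverge even when the expected loss is $w^2/2$ and the noise is bounded on bounded sets. If the steps are clipped, rates $c/t$ work without the growth condition. Finally, we determine the dimension-free sample complexity, for methods that query each sample once, when a second moment and a quadratic lower bound are available only in a small ball around the minimizer. Clipped SGD attains it up to a constant factor.

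## 1 Introduction

We study the stochastic optimization problem
$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},\tag{1}$$
where the random variable $\xi$ represents a data sample. In least squares, logistic regression, quantile regression and support vector machines, every realization of the loss is convex. This is our basic assumption.

**Assumption 1 (convex losses).** *The function $f$ is real-valued and jointly measurable, $f(\cdot\,;\xi)$ is convex for every $\xi$, and $\mathbb E|f(w;\xi)|<\infty$ for every $w$.*

The last condition only says that (1) is well defined. The losses need not be differentiable, and $\nabla f(w;\xi)$ denotes any jointly measurable choice of subgradient.

Since Robbins and Monro [21], stochastic gradient descent (SGD) has been analyzed under additional conditions on the size of the stochastic gradients. Nguyen et al. [18] observed that a uniform bound on $\mathbb E\|\nabla f(w;\xi)\|^2$ is incompatible with strong convexity. They proved convergence of SGD and of Hogwild! [20] for strongly convex $F$ when all losses are $L$-smooth with a common $L$ and $N=2\mathbb E\|\nabla f(w_*;\xi)\|^2$ is finite. Their conditions, like that of [5], imply the case $p=2$ of
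$$\mathbb E\|\nabla f(w;\xi)\|^p\le \mathrm{const}\cdot(1+\|w\|^p)\qquad\text{for all }w.\tag{2}$$
This case is the Blum–Gladyshev condition, the weakest of those surveyed in [1]. Almost sure convergence under bounds of type (2), for any $p>1$ and a Lipschitz mean field, was proved recently in [17]. That paper does not reach the law of large numbers at $p=1$ and leaves the critical learning rates $t^{-1/p}$ open. Earlier results with infinite variance include scalar recursions with additive noise [9] and linear recursions [26].

Empirical risk minimization needs nothing like (2). Under Assumption 1 it is strongly consistent whenever the minimizer is unique [11, 19]. We ask whether SGD needs more.

There is reason to expect that it does. Consider $F(w)=w^2/2$, and suppose that the curvature of $F$ at distance $r$ from the origin is carried by samples that become rarer and steeper as $r$ grows. A distant iterate then feels little restoring force until such a sample arrives. The resulting step overshoots to a still more distant point, and the situation repeats. We show that this mechanism makes SGD diverge for learning rates $c/t^q$ with any $q\in(0,1)$. Our main theorem says that for $q=1$ divergence has probability zero, however the noise is arranged.

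Modified algorithms have been analyzed under faster growth than (2). The scaled method of [2] and the stochastic proximal point method [4] converge when second moments are bounded on bounded sets. Clipping is analyzed in [14] with globally bounded variance, and in [16] with noise conditions on a ball large enough to contain the trajectory. For deterministic problems, Shor's normalized method needs Lipschitz continuity only near the minimizer [25, 10]. Section 5 gives a stochastic counterpart of that result.

### 1.1 Contribution

We analyze stochastic gradient algorithms on convex losses **without assuming any bound on the gradient noise**. The solution set is always nonempty and bounded.

- If $F$ grows at most quadratically, SGD converges almost surely whenever $\sum_t\eta_t=\infty$ and $\#\{t:\eta_t\ge1/x\}=O(x)$. Kolmogorov's strong law is a special case. No other deterministic learning rates work on all these problems.
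- The theorem extends to the general Hogwild! recursion of [18] under a summability condition on the delays. Reads may depend on the current sample.
- With a second moment and a quadratic lower bound near the minimizer, SGD keeps its asymptotic $O(1/t)$ rate on an event of probability arbitrarily close to one.
- We give counterexamples for rates $c/t^q$ with $q<1$, and for losses that are arbitrarily close to convex. In both, the noise is locally bounded and vanishes at the optimum.
- Clipped SGD with rates $c/t$ converges almost surely with no growth condition on $F$. Under the local conditions above, we prove a finite-time bound for clipped SGD and a matching lower bound for methods that query each sample once.

### 1.2 Organization

Section 2 treats SGD and Section 3 treats Hogwild!. Section 4 concerns large step sizes and batches, and Section 5 concerns clipping. All proofs are in the appendices.

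## 2 A Variance-Free Framework for Convergence Analysis of SGD

**Algorithm 1 (SGD).** Given $w_0$, deterministic step sizes $\eta_t>0$ and i.i.d. copies $\xi_t$ of $\xi$, iterate
$$w_{t+1}=w_t-\eta_t\nabla f(w_t;\xi_t).$$

Our next two assumptions concern $F$ alone.

**Assumption 2 (bounded solution set).** *The set $W_*=\arg\min F$ is nonempty and bounded.*

**Assumption 3 (at most quadratic growth).** $\sup_w F(w)/(1+\|w\|^2)<\infty$.

Strong convexity of $F$ implies the first, and smoothness of $F$ implies the second. Fix $w_*\in W_*$. Let $G_r(\xi)$ be the Lipschitz constant of $f(\cdot\,;\xi)$ on the closed ball $B(w_*,r)$. It bounds the norm of every subgradient at interior points of the ball.

### 2.1 Convergence With Probability One

Convexity gives a first moment for $G_r$.

**Lemma 1.** *Under Assumption 1, with $V_r=\{\pm2\sqrt d\,r\,e_i:1\le i\le d\}$,*
$$G_r(\xi)\le\frac2r\sum_{v\in V_r}|f(w_*+v;\xi)-f(w_*;\xi)|.$$
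*In particular $\mathbb EG_r<\infty$. If Assumption 3 also holds, there is $H>0$ with $\mathbb EG_r\le Hr$ for all $r\ge1$.*

No higher moment need exist, and the family $\{G_r/r\}$ need not be uniformly integrable. The next lemma isolates a part of the restoring force that is dominated by one integrable variable at all distances.

**Lemma 2.** *Let Assumptions 1 and 2 hold and fix $\epsilon>0$. Put $C=\{w:F(w)\le F(w_*)+\epsilon\}$ and choose $r_0$ with $C\subseteq B(w_*,r_0)$. Let $\pi$ be the projection onto $C$, $\delta(w)=\|w-\pi(w)\|$ and $\gamma=\epsilon/r_0$. There is a measurable function $\psi$ such that*
$$f(w;\xi)-f(\pi(w);\xi)\ge\delta(w)\psi(w;\xi),\qquad|\psi(w;\xi)|\le G_{r_0+1}(\xi),$$
*and $\mathbb E\psi(w;\xi)\ge\gamma$ for all $w\notin C$.*

Our condition on the step sizes is that, for some $A<\infty$,
$$\sum_{t=0}^\infty\eta_t=\infty\qquad\text{and}\qquad\nu(x):=\#\{t:\eta_t\ge1/x\}\le Ax\quad\text{for all }x>0.\tag{3}$$
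The counting condition is due to Jamison, Orey and Pruitt [13], who used it for weighted averages of i.i.d. variables. For nonincreasing sequences it means $\eta_t=O(1/t)$. Thus (3) holds for $\eta_t=c/(t+E)$ with any $c,E>0$.

**Theorem 1 (Strong law for SGD).** *Let Assumptions 1, 2 and 3 hold, and consider Algorithm 1 with step sizes satisfying (3). For every $w_0$, with probability one,*
$$\operatorname{dist}(w_t,W_*)\to0.$$

For $f(w;\xi)=\|w\|^2/2-\langle\xi,w\rangle$ and $\eta_t=1/(t+1)$, the iterate $w_t$ is the sample mean, and Theorem 1 is Kolmogorov's law.

The usual supermartingale argument does not apply directly, since $\mathbb E\|w_1\|^2$ may be infinite. Instead, we choose a large ball around the past trajectory and condition on no future sample being able to cause a step comparable to its radius. By Lemma 1 and (3), the probability of this event is bounded below independently of the radius. The conditioning biases the samples, but Lemma 2 shows that a restoring force survives. Hence the probability of convergence, given any sufficiently long history, is at least a fixed positive number. Lévy's zero–one law raises it to one.

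**Remark 1.** Assumption 3 cannot be relaxed by a logarithmic factor, even without noise. Take $F(w)=w^2\ln(e+|w|)$, $\eta_t=2/(t+1)$ and $w_0=e$. If $\ln|w_t|\ge t+1$, then $|w_{t+1}|\ge3|w_t|$, so the iterates diverge by induction.

To obtain a rate, we add conditions near $w_*$ only.

**Assumption 4 (local conditions).** *There are $\rho,\mu,\sigma>0$ such that $\mathbb EG_\rho^2\le\sigma^2$ and $F(w)-F(w_*)\ge\frac\mu2\|w-w_*\|^2$ on $B(w_*,\rho)$.*

For convex $F$ this gives $W_*=\{w_*\}$. By Lemma 1, the moment condition holds for some $\rho$ and $\sigma$ as soon as the loss has finite variance at each point near $w_*$. Put $\sigma_*^2=\lim_{r\downarrow0}\mathbb EG_r^2$. If the losses are differentiable at $w_*$, then $\sigma_*^2=N/2$.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, and consider Algorithm 1 with $\eta_t=\frac{\alpha}{\mu(t+E)}$, where $\alpha>1$ and $E>0$. For every $\zeta>0$ there is an event $\Omega_\zeta$ of probability at least $1-\zeta$ such that*
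$$\limsup_{t\to\infty}\ t\,\mathbb E\big[\|w_t-w_*\|^2\mathbf 1_{\Omega_\zeta}\big]\le\frac{\alpha^2\sigma_*^2}{(\alpha-1)\mu^2}.$$

In this weaker, asymptotic sense, the $O(N/(\mu^2t))$ rate of [18] holds without smoothness.

### 2.2 Divergence without Convexity

It is shown in [18] that convexity of the losses can be dropped if uniform smoothness is kept. Theorem 1 drops smoothness and keeps convexity. One cannot drop both, even if the losses are almost convex.

**Theorem 3.** *For every $\lambda>0$ there is a problem on $\mathbb R$ with $F(w)=w^2/2$ and the following properties. Each $f(w;\xi)+\lambda w^2/2$ is convex and differentiable. The gradients vanish at $0$ and are bounded on bounded sets, uniformly in $\xi$. For all $c,E>0$, Algorithm 1 with $\eta_t=c/(t+E)$ satisfies $\mathbb P(w_t\to\infty)\to1$ as $w_0\to\infty$.*

## 3 Asynchronous Updates and Hogwild!

### 3.1 Recursion

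We use the general recursion of [18], which is in the perturbed iterate form of [15].

**Algorithm 2 (Hogwild!).** Draw $\xi_t$, read a possibly inconsistent vector $\hat w_t$ from shared memory, draw a filter $P_t$, and set
$$w_{t+1}=w_t-\eta_tP_tg_t,\qquad g_t=\nabla f(\hat w_t;\xi_t).$$

In [18], $P_t=d_{\xi_t}S^{\xi_t}_{u_t}$ selects one of at most $D$ blocks of coordinates and rescales it to keep the update unbiased. Ordinary Hogwild! has $P_t=I$. The read $\hat w_t$ may miss any subset of the coordinate updates from the last $\tau(t)$ iterations. We need only the following consequences of this model.

**Assumption 5 (delay $\tau$).** *There are $\sigma$-algebras $\mathcal F_t\subseteq\mathcal F_t'\subseteq\mathcal F_{t+1}$ and a constant $D\ge1$ such that:*

- *$w_t$ is $\mathcal F_t$-measurable, and $\xi_t$ is a copy of $\xi$ independent of $\mathcal F_t$;*
- *$\xi_t$ and $\hat w_t$ are $\mathcal F_t'$-measurable, $P_t$ is $\mathcal F_{t+1}$-measurable, $\|P_t\|\le D$, and $\mathbb E[P_t\mid\mathcal F_t']\,g_t=g_t$;*
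- *for deterministic integers $0\le\tau(t)\le t$ with $t-\tau(t)$ nondecreasing,*
$$\|\hat w_t-w_t\|\le\sum_{j\in I_t}\|w_{j+1}-w_j\|,\qquad I_t=\{t-\tau(t),\dots,t-1\}.$$

In particular, $\hat w_t$ may depend on $\xi_t$.

### 3.2 Convergence With Probability One

**Theorem 4 (Strong law for Hogwild!).** *Let Assumptions 1, 2, 3 and 5 hold. Consider Algorithm 2 with step sizes satisfying (3) and*
$$\sum_{t=0}^\infty\eta_t\sum_{j\in I_t}\eta_j<\infty.\tag{4}$$
*For every $w_0$, $\operatorname{dist}(w_t,W_*)\to0$ with probability one.*

**Remark 2.** For $\eta_t=c/(t+E)$, condition (4) holds if $\tau(t)=O(t/(\ln t)^{a})$ with $a>1$. The almost sure theorem for Hogwild! in [18] assumes a constant delay, uniformly $L$-smooth losses, $N<\infty$ and $c<1/(2LD)$.

## 4 Large Stepsizes

### 4.1 The Exact Class of Stepsizes

Condition (3) cannot be weakened. The argument follows the one for weighted averages in [13].

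**Theorem 5.** *If a positive sequence $\{\eta_t\}$ violates (3), then there are a problem on $\mathbb R$ satisfying Assumptions 1, 2 and 3 and a point $w_0$ for which Algorithm 1 has $\mathbb P(\operatorname{dist}(w_t,W_*)\to0)=0$.*

Theorems 1 and 5 together characterize the step sizes that work on all these problems. The proof of Theorem 5 may use heavy tails at the optimum. The next result shows that larger steps also fail when the noise has all moments at every point.

**Theorem 6.** *There is a problem on $\mathbb R$ with $F(w)=w^2/2$ and the following properties. Each loss is convex and has a Lipschitz gradient. The gradients vanish at $0$ and are bounded on bounded sets, uniformly in $\xi$. For all $q\in(0,1)$ and $c,E,\zeta>0$, there is $w_0$ such that Algorithm 1 with $\eta_t=c(t+E)^{-q}$ satisfies*
$$\mathbb P(|w_t|\to\infty)\ge1-\zeta.$$

For $q>1/2$ these steps satisfy the Robbins–Monro conditions. The problem satisfies the assumptions of [18], with $N=0$, except that the smoothness constant depends on $\xi$. So uniformity of $L$ cannot simply be deleted from the large step size results of that paper. With $q=1$, SGD solves the same problem from every starting point.

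### 4.2 Batch Mode

**Corollary 1.** *Let Assumptions 1, 2 and 3 hold, and let*
$$w_{t+1}=w_t-\frac{\eta_t}{k_t}\sum_{i=1}^{k_t}\nabla f(w_t;\xi_{t,i})$$
*with i.i.d. samples and deterministic batch sizes $k_t$. Suppose that $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$ and $\sum_tk_t\mathbf 1\{\eta_t/k_t\ge1/x\}\le Ax$ for all $x>0$. Then $\operatorname{dist}(w_t,W_*)\to0$ with probability one.*

## 5 Convergence with Clipping

**Algorithm 3 (Clipped SGD).** Given a radius $\rho>0$, put $g_t=\nabla f(w_t;\xi_t)$ and iterate
$$w_{t+1}=w_t-\min\{\eta_t,\ \rho/\|g_t\|\}\,g_t,$$
where $\rho/0=\infty$.

### 5.1 Convergence With Probability One

A subgradient that is much larger than the Lipschitz constant near a point $z$ separates the iterate from a ball around $z$. This observation underlies Shor's method [25]. For a clipped step, it gives an inequality in which the size of the current gradient does not appear.

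**Lemma 3.** *Let $\phi$ be convex on $\mathbb R^d$ and $G$-Lipschitz on $B(z,\rho)$. Put $r=\|w-z\|$, and suppose $\phi(w)-\phi(z)\ge r\psi$ for a number $\psi$ with $|\psi|\le G$. Let $w^+$ be the clipped step from $w$ with step size $\eta$ and $g\in\partial\phi(w)$. With $r_+=\|w^+-z\|$ and $a=\eta G$, we have $r_+\le r+\min\{a,\rho\}$ and*
$$r_+^2\le r^2-2\eta r\psi+\max\{a^2,\ 2a\max\{r,\rho\}-\rho^2\}\le r^2-2\eta r\psi+a^2\max\{1,r^2/\rho^2\}.\tag{5}$$

This lets us remove Assumption 3.

**Theorem 7.** *Let Assumptions 1 and 2 hold. For all $\rho,c,E>0$ and every $w_0$, Algorithm 3 with $\eta_t=c/(t+E)$ satisfies $\operatorname{dist}(w_t,W_*)\to0$ with probability one.*

### 5.2 Convergence in Expectation

Under Assumption 4, and for $R\ge\max\{\rho,\|w_0-w_*\|\}$, define
$$K=\frac{\sigma^2}{\mu^2\rho^2},\qquad T_*=\frac{\sigma^2R^2}{\mu^2\rho^4}.$$

**Theorem 8.** *Let Assumptions 1 and 4 hold and let $T\ge768\,T_*$ be even. Put $\Lambda=\sqrt{T/(192K)}$ and $E=192K\Lambda$. Run Algorithm 3 with the radius $\rho$ of Assumption 4 and $\eta_t=\frac{8}{\mu(E+(t-T/2)_+)}$. Then*
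$$\mathbb E\|w_T-w_*\|^2\le\frac{1024\,\sigma^2}{\mu^2T}+11\rho^2\Lambda^2e^{-\Lambda/2}\le\frac{c_0\,\sigma^2}{\mu^2T},$$
*where $c_0$ is an absolute constant.*

The bound does not depend on $d$. Away from $B(w_*,\rho)$, the variance may be infinite and $F$ may grow arbitrarily fast.

A *single-query method* is a possibly randomized algorithm that, in each of $T$ rounds, chooses a point and receives $f$ and $\nabla f$ there for a fresh sample. It then outputs a point $\bar w$.

**Theorem 9.** *Let $\sigma\ge2\mu\rho$ and $R\ge2\rho$. For every single-query method and every $T\ge1$, there is a problem of dimension at most $R^2/(4\rho^2)$ that satisfies Assumptions 1–4, has $\|w_*\|\le R$, and on which*
$$\mathbb E\|\bar w-w_*\|^2\ge\begin{cases}R^2/4,&T\le T_*/32,\\[2pt] \sigma^2/(32\mu^2T),&T>T_*/32.\end{cases}$$

For these parameters and $\epsilon<R^2/4$, the number of samples that single-query methods need for mean squared error $\epsilon$, in the worst case over dimensions, is therefore
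$$\Theta\Big(\frac{\sigma^2}{\mu^2\epsilon}+\frac{\sigma^2R^2}{\mu^2\rho^4}\Big).$$

## 6 Conclusion

For convex losses with a nonempty bounded solution set, SGD with steps $c/t$ converges almost surely with no variance assumption, provided that $F$ grows at most quadratically or the steps are clipped. Under quadratic growth the same holds for Hogwild! with almost linear delays. Conditions near the optimum then determine the rate. Larger unclipped steps and non-convex losses require further assumptions. We have not treated unbounded solution sets or dependent samples.

## Appendix A. Review of Known Results

Except in Appendix E, we translate coordinates so that $w_*=0$. Under Assumptions 1 and 2, all sublevel sets of $F$ are compact [24, Corollary 8.7.1]. The sets $C$ of Lemma 2 decrease to $W_*$ as $\epsilon\downarrow0$. To prove $\operatorname{dist}(w_t,W_*)\to0$ almost surely, it therefore suffices to prove $\delta(w_t)\to0$ almost surely for each $\epsilon>0$. For Algorithms 1 and 3, $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$.

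**Lemma 4 ([22]).** *Let $Y_t,Z_t,W_t$ be nonnegative and adapted, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-Z_t+W_t$ and $\sum_tW_t<\infty$ almost surely. Then, almost surely, $Y_t$ converges and $\sum_tZ_t<\infty$.*

**Lemma 5 (Lévy; see [8]).** *(a) If $\mathcal E\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P(\mathcal E\mid\mathcal F_t)\to\mathbf 1_{\mathcal E}$ almost surely. (b) If $\mathcal E_t\in\mathcal F_{t+1}$ and $\sum_t\mathbb P(\mathcal E_t\mid\mathcal F_t)=\infty$ almost surely, then almost surely infinitely many $\mathcal E_t$ occur.*

The next estimates are of the kind used in [13].

**Lemma 6.** *Under (3), $\eta_t\to0$, and for every random variable $G\ge0$ and every $b>0$,*
$$\sum_t\mathbb P(\eta_tG>b)\le\frac{A\,\mathbb EG}{b},\qquad\sum_t\mathbb E\big[\eta_t^2G^2\mathbf 1\{\eta_tG\le b\}\big]\le2Ab\,\mathbb EG.$$

*Proof.* Finiteness of $\nu$ gives $\eta_t\to0$. For $G>0$ we have $\sum_t\mathbf 1\{\eta_tG>b\}\le\nu(G/b)\le AG/b$. With $y=b/G$,
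$$\sum_t\eta_t^2\mathbf 1\{\eta_t\le y\}\le\sum_t\min\{\eta_t,y\}^2=\int_0^y2u\,\nu(1/u)\,du\le2Ay.$$
Multiply this inequality by $G^2$, and take expectations in both estimates. ∎

## Appendix B. Proofs of Lemmas 1, 2 and 3

### B.1 Proof of Lemma 1

Suppress $\xi$ and put $Z=\nabla f(0)$. The function $b(w)=f(w)-f(0)-\langle Z,w\rangle$ is convex and nonnegative. The convex hull of $V_r$ contains $B(0,2r)$. Hence, for $\|w\|\le r$ and $0\ne g\in\partial b(w)$,
$$r\|g\|\le b(w+rg/\|g\|)-b(w)\le\sum_{v\in V_r}b(v).$$
The points of $V_r$ sum to zero, so
$$G_r\le\|Z\|+\frac1r\sum_{v\in V_r}(f(v)-f(0)).\tag{6}$$
The inequalities $\langle Z,v\rangle\le f(v)-f(0)$ for $v\in V_r$ give
$$\|Z\|\le\|Z\|_1\le(2\sqrt d\,r)^{-1}\sum_{v\in V_r}|f(v)-f(0)|.$$
This proves the first claim and $\mathbb E\|Z\|<\infty$. Taking expectations in (6) and using Assumption 3 proves the last claim. ∎

### B.2 Proof of Lemma 2

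Set $\psi=0$ for $w\in C$. For $w\notin C$, put $m=\min\{1,\delta(w)\}$, and let $v$ be the point of the segment $[\pi(w),w]$ at distance $m$ from $\pi(w)$. Then $\delta(v)=m$. Define
$$\psi(w;\xi)=\frac{f(v;\xi)-f(\pi(w);\xi)}{m}.$$
Convexity along the segment gives the first inequality. Both $v$ and $\pi(w)$ lie in $B(0,r_0+1)$, which gives the second.

The third is Robinson's error bound [23]. With $\lambda=\epsilon/(F(v)-F(0))\in(0,1)$, convexity gives $\lambda v\in C$. Therefore
$$m\le(\lambda^{-1}-1)\|\lambda v\|\le\frac{r_0}{\epsilon}\big(F(v)-F(0)-\epsilon\big)\le\frac{F(v)-F(\pi(w))}{\gamma}.\qquad∎$$

### B.3 Proof of Lemma 3

For $g\ne0$,
$$\phi(z)+\rho G\ge\phi(z+\rho g/\|g\|)\ge\phi(w)+\langle g,z-w\rangle+\rho\|g\|.$$
Together with the ordinary subgradient inequality, which also covers $g=0$, this gives
$$\langle g,w-z\rangle\ge r\psi+\rho(\|g\|-G)_+.$$
Put $h=\min\{\eta,\rho/\|g\|\}$ and $\ell=h\|g\|\le\rho$. Then
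$$r_+^2\le r^2-2hr\psi+\big[\ell^2-2\rho(\ell-hG)_+\big].$$
The bracket is at most $(hG)^2$. This is clear if $\ell\le hG$, and otherwise follows from $\ell+hG\le2\rho$. Hence $r_+\le r+hG\le r+a$. Also $r_+\le r+\ell\le r+\rho$.

If $h=\eta$, the first inequality of (5) follows. If $h<\eta$, then $\ell=\rho$ and the bracket is at most $2\rho hG-\rho^2$. Adding $-2hr\psi\le-2\eta r\psi+2(\eta-h)rG$ gives that inequality again. The second inequality of (5) follows from $2x\rho-\rho^2\le x^2$ with $x=a\max\{r,\rho\}/\rho$. ∎

## Appendix C. Analysis for Algorithms 1 and 2

### C.1 Proof of Theorems 1 and 4

Theorem 1 is the case $\tau=0$, $P_t=I$ of Theorem 4, so we prove the latter. Fix $\epsilon>0$ and use the notation of Lemma 2. Write $\delta_t=\delta(w_t)$, $\pi_t=\pi(w_t)$ and $\mathcal E=\{\delta_t\to0\}$. With $H$ from Lemma 1, put
$$\theta=\frac1{1200AHD^2},\qquad p=\tfrac12e^{-2AH/\theta}.$$
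We show that, for all sufficiently large deterministic $s$,
$$\mathbb P(\mathcal E\mid\mathcal F_s)\ge p\quad\text{almost surely}.\tag{7}$$
Lemma 5(a) then gives $\mathbf 1_{\mathcal E}\ge p$ almost surely, which proves the theorem.

**Step 1: conditioning.** For $r\ge1$, let
$$\mathcal A_t=\{\eta_tG_r(\xi_t)\le\theta r\},\qquad q_t=1-\mathbb P(\mathcal A_t).$$
Markov's inequality gives $q_t\le\eta_tH/\theta$, which tends to zero uniformly in $r$. Lemma 6 gives $\sum_tq_t\le AH/\theta$. Since $G_{r_0+1}$ is integrable and (4) holds, every sufficiently large $s\ge1$ satisfies, for all $t\ge s$ and all $r\ge1$,
$$q_t\le\frac12,\qquad\mathbb E\big[G_{r_0+1}(\xi_t)\mathbf 1_{\mathcal A_t^c}\big]\le\frac\gamma2,\qquad\sum_{i\ge s}\eta_i\sum_{j\in I_i}\eta_j\le\frac1{4800D^2H^2}.\tag{8}$$

Fix such an $s$. Fix $m\ge1$ and an event $U\in\mathcal F_s$ of positive probability on which
$$\|w_0\|+\sum_{j<s}\|w_{j+1}-w_j\|\le m.$$
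Every event of $\mathcal F_s$ is an increasing union of events with such a bound. It therefore suffices to prove $\mathbb P(\mathcal E\cap U)\ge p\,\mathbb P(U)$. We choose $r$ below, depending on $s$ and $m$.

Let $\mathcal A=\bigcap_{t\ge s}\mathcal A_t$. Since $1-q\ge e^{-2q}$ on $[0,1/2]$, we have $\mathbb P(\mathcal A)\ge2p$. Define $\mathbb Q=\mathbb P(\,\cdot\mid U\cap\mathcal A)$. The sequence $(\xi_j)_{j\ge t}$ is independent of $\mathcal F_t$. So, for $t\ge s$ and $\mathbb Q$-integrable $\mathcal F_{t+1}$-measurable $X$,
$$\mathbb E_{\mathbb Q}[X\mid\mathcal F_t]=\frac{\mathbb E[X\mathbf 1_{\mathcal A_t}\mid\mathcal F_t]}{1-q_t}\qquad\mathbb Q\text{-almost surely}.\tag{9}$$
In particular, the samples $\xi_t$, $t\ge s$, remain independent under $\mathbb Q$.

**Step 2: the accumulated error.** For $t\ge s$ define
$$a_t=D\eta_tG_r(\xi_t),\qquad b_t=\sum_{j\in I_t,\ j\ge s}a_j,\qquad e_t=b_t+m\mathbf 1\{t-\tau(t)<s\}.$$
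Put $W_t=a_t^2+4a_te_t$ and $S=\sum_{t\ge s}W_t$. By (9) and Lemmas 1 and 6,
$$\mathbb E_{\mathbb Q}a_t\le2DH\eta_tr,\qquad\sum_{t\ge s}\mathbb E_{\mathbb Q}a_t^2\le4AHD^2\theta r^2=\frac{r^2}{300}.$$
Independence and the last bound of (8) give $4\sum_{t\ge s}\mathbb E_{\mathbb Q}[a_tb_t]\le r^2/300$. Hence
$$\mathbb E_{\mathbb Q}S\le\frac{2r^2}{300}+8DHmr\sum_{t\ge s,\ t-\tau(t)<s}\eta_t.$$
Every $t$ in the last sum has $s-1\in I_t$. The sum is therefore finite by (4) and $\eta_{s-1}>0$, and it does not depend on $r$. Choose $r\ge10(m+r_0)$ so large that
$$\mathbb E_{\mathbb Q}S\le r^2/100.\tag{10}$$
If $i<j$ both belong to $I_t$, then $i\in I_j$, because $t-\tau(t)$ is nondecreasing. Expanding the square gives
$$b_t^2\le\sum_{j\ge s}a_j(a_j+2b_j)\le S\qquad\text{for all }t\ge s.\tag{11}$$

**Step 3: the drift.** Let $T$ be the first $t\ge s$ with $\delta_t\ge r/4$ or $b_t\ge r/4$. This is a stopping time. On $U$, for $s\le t<T$,
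$$\|\hat w_t-w_t\|\le e_t,\qquad\max\{\|w_t\|,\|\hat w_t\|\}<r,\qquad\|w_{t+1}-w_t\|\le a_t.$$
These follow by induction. The third bound at earlier times gives the first at time $t$. Both norms are then at most $r_0+\delta_t+b_t+m<r$. Thus $\|g_t\|\le G_r(\xi_t)$, which gives the third bound at time $t$.

For these $t$,
$$\delta_{t+1}^2\le\|w_{t+1}-\pi_t\|^2\le\delta_t^2-2\eta_t\langle P_tg_t,w_t-\pi_t\rangle+a_t^2.$$
Since $\mathcal A_t\in\mathcal F_t'$, formula (9) and Assumption 5 let us replace $P_tg_t$ by $g_t$ under $\mathbb E_{\mathbb Q}[\,\cdot\mid\mathcal F_t]$. Convexity, the Lipschitz bound on $B(0,r)$ and Lemma 2 give
$$\begin{aligned}\langle g_t,w_t-\pi_t\rangle&\ge f(\hat w_t;\xi_t)-f(\pi_t;\xi_t)-G_r(\xi_t)e_t\\&\ge\delta_t\psi(w_t;\xi_t)-2G_r(\xi_t)e_t.\end{aligned}$$
When $\delta_t>0$, Lemma 2, (8) and (9) give $\mathbb E_{\mathbb Q}[\psi(w_t;\xi_t)\mid\mathcal F_t]\ge\gamma/2$. Consequently, on $\{t<T\}$,
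$$\mathbb E_{\mathbb Q}[\delta_{t+1}^2\mid\mathcal F_t]\le\delta_t^2-\gamma\eta_t\delta_t+\mathbb E_{\mathbb Q}[W_t\mid\mathcal F_t].\tag{12}$$

**Step 4: conclusion.** We have $\delta_s\le m$ on $U$. Summing (12) gives $\mathbb E_{\mathbb Q}\delta_{t\wedge T}^2\le m^2+\mathbb E_{\mathbb Q}S$ for all $t\ge s$. By Markov's inequality, (10) and (11),
$$\mathbb Q(T<\infty)\le\mathbb Q(T<\infty,\ \delta_T\ge r/4)+\mathbb Q(S\ge r^2/16)\le\frac{16(m^2+2\mathbb E_{\mathbb Q}S)}{r^2}<\frac12.$$
Apply Lemma 4 under $\mathbb Q$ to $\delta_{t\wedge T}^2$. Almost surely on $\{T=\infty\}$, the sequence $\delta_t$ converges and $\sum_t\eta_t\delta_t<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero. Thus $\mathbb Q(\mathcal E)\ge1/2$, and
$$\mathbb P(\mathcal E\cap U)\ge\mathbb Q(\mathcal E)\,\mathbb P(\mathcal A)\,\mathbb P(U)\ge p\,\mathbb P(U).$$
This proves (7). ∎

### C.2 Proof of Corollary 1

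List the samples in order, and regard each as one iteration of Algorithm 2 with filter $I$ and step size $\eta_t/k_t$. Its read is the iterate at the start of its batch. Assumption 5 and (3) hold for this sequence, and the sum in (4) is at most $\sum_t\eta_t^2$. Theorem 4 applies. ∎

### C.3 Proof of Theorem 2

By Theorem 1 and Egorov's theorem, $w_t\to0$ uniformly on an event $\Omega_\zeta$ of probability at least $1-\zeta$. Fix $r\in(0,\rho]$. Choose $s\ge\alpha$ such that $\|w_t\|<r$ on $\Omega_\zeta$ for all $t\ge s$, and put
$$Y_t=\mathbb E\big[\|w_t\|^2\mathbf 1\{\|w_j\|<r\text{ for }s\le j\le t\}\big].$$
Expanding the square and using convexity and Assumption 4 gives
$$Y_{t+1}\le(1-\mu\eta_t)Y_t+\eta_t^2\,\mathbb EG_r^2.$$
We solve this recursion as in [7]. With $k=\alpha^2\mathbb EG_r^2/((\alpha-1)\mu^2)$, the numbers $z_t=Y_t-k/(t+E)$ satisfy $z_{t+1}\le(1-\frac\alpha{t+E})z_t$. Thus $(z_t)_+=O(t^{-\alpha})$ and $\limsup_ttY_t\le k$. Since $\mathbb E[\|w_t\|^2\mathbf 1_{\Omega_\zeta}]\le Y_t$, letting $r\downarrow0$ completes the proof. ∎

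### C.4 Proof of Theorem 3

For $0\le a<b$, define $\chi_{a,b}$ on $\mathbb R$ by
$$\chi_{a,b}(0)=0,\qquad\chi_{a,b}'(x)=(\min\{x,b\}-a)_+.$$
This function is convex, and its derivative is $1$-Lipschitz with values in $[0,b-a]$. If $0=a_0<a_1<\cdots\to\infty$, then
$$\sum_k\chi_{a_k,a_{k+1}}(x)=x_+^2/2.\tag{13}$$

Let $\mathbb P(\xi=k)=2^{-k}$ for $k\ge1$, and set
$$f(w;k)=-\lambda w^2/2+(1+\lambda)2^k\chi_{k-1,k}(|w|).$$
By (13), $F(w)=w^2/2$. On a bounded set, the second term vanishes for all but finitely many $k$, so the gradients have the stated properties. Moreover,
$$w_{t+1}\ge(1+\lambda\eta_t)w_t-(1+\lambda)\eta_t2^{\xi_t}.$$
Put $\Pi_t=\prod_{j<t}(1+\lambda\eta_j)$, which is of order $t^{\lambda c}$. Then $w_t\ge\Pi_t(w_0-X)$, where
$$X=(1+\lambda)\sum_{j\ge0}\eta_j2^{\xi_j}/\Pi_{j+1}.$$
For $\frac1{1+\lambda c}<a<1$, subadditivity of $x^a$ gives
$$\mathbb EX^a\le\mathrm{const}\cdot\mathbb E2^{a\xi}\sum_{j\ge1}j^{-a(1+\lambda c)}<\infty.$$
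So $X$ is finite almost surely. It does not depend on $w_0$, and $w_t\to\infty$ on $\{X<w_0\}$. ∎

### C.5 Proof of Theorem 5

If $\sum_t\eta_t<\infty$, take $f(w)=\mu w^2/2$ with $\mu\sum_t\eta_t=1/2$, and $w_0=1$. Then $w_t\ge1/2$ for all $t$.

Otherwise $\sup_x\nu(x)/x=\infty$. Set $\nu(0)=0$. We construct a symmetric integrable $\xi$ with $\mathbb E\nu(|\xi|)=\infty$. If $\nu(x)=\infty$ for some $x$, take $|\xi|=x$. If not, $\nu$ vanishes near zero and is bounded on bounded sets. There are then $1\le x_1<x_2<\cdots$ with $\nu(x_k)\ge2^kx_k$. Give $|\xi|$ mass $2^{-k}/x_k$ at $x_k$, and put the remaining mass at zero.

For $f(w;\xi)=w^2/2-\xi w$ we have $w_{t+1}=(1-\eta_t)w_t+\eta_t\xi_t$. By symmetry,
$$\sum_t\mathbb P(|w_{t+1}|\ge1\mid\mathcal F_t)\ge\frac12\sum_t\mathbb P(\eta_t|\xi|\ge1)=\frac12\mathbb E\nu(|\xi|)=\infty.$$
By Lemma 5(b), almost surely $|w_t|\ge1$ infinitely often. ∎

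### C.6 Proof of Theorem 6

Put $M_{-1}=M_0=0$ and $M_k=e^{k^2}$ for $k\ge1$. Let $p_k=\mathbb P(\xi=k)$ be proportional to $e^{-k^2}$ for $k\ge1$, and set
$$f(w;k)=p_k^{-1}\chi_{M_{k-2},M_k}((-1)^kw).$$
Applying (13) separately to even and odd $k$ gives $F(w)=w^2/2$. The gradient of sample $k$ has size at most $M_k/p_k$. It vanishes when $(-1)^kw\le M_{k-2}$. When $(-1)^kw\ge M_k$, it has sign $(-1)^k$ and size at least $M_k/(2p_k)$. The stated properties of the losses follow.

Let $T_k$ be the first time that $\xi_t=k$, and define
$$J_k=\eta_{T_k}\frac{M_k}{p_k},\qquad L_k=\sum_{t\le k^2/p_k}\eta_t\frac{M_{\xi_t}}{p_{\xi_t}}\mathbf 1\{\xi_t\le k-2\}.$$
Let $\Omega_n$ be the event that
$$k^{-2}\le p_kT_k\le k^2\quad\text{and}\quad L_k\le k^2\,\mathbb EL_k\qquad\text{for all }k\ge n.$$
A union bound and Markov's inequality give $\mathbb P(\Omega_n^c)\le\sum_{k\ge n}(3k^{-2}+p_k)$. This is at most $\zeta$ for large $n$.

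We have $\mathbb EL_k=\big(\sum_{j\le k-2}M_j\big)\big(\sum_{t\le k^2/p_k}\eta_t\big)$. Thus on $\Omega_n$, for $k\ge n$ and with deterministic implied constants,
$$\ln J_k=(2-q)k^2+O(\ln k),\qquad\ln L_k\le(2-q)k^2-4k+O(\ln k).$$
Redefine $T_{n-1}=-1$ and $J_{n-1}=e^{(2-q)(n-1)^2}$. Then, for all $k\ge n$,
$$\ln J_{k-1}=(2-q)k^2-(4-2q)k+O(\ln k).$$
Since $0<q<1$, for large $n$ the following hold on $\Omega_n$ for all $k\ge n$:
$$T_{k-1}<T_k,\qquad\max\{L_k,M_k\}\le J_{k-1}/8,\qquad8J_{k-1}\le J_k.$$

Take $w_0=(-1)^nJ_{n-1}$. We show by induction on $k\ge n$ that, on $\Omega_n$,
$$J_{k-1}/4\le(-1)^kw_{T_{k-1}+1}\le J_{k-1}.\tag{14}$$
This holds for $k=n$. Suppose it holds for $k$. Before time $T_k$, only samples smaller than $k$ occur. Sample $k-1$ has zero gradient while $(-1)^kw>0$. The other samples move the iterate by at most $L_k$ in total. Hence
$$M_k\le J_{k-1}/8\le(-1)^kw_t\le2J_{k-1}\le J_k/4\qquad(T_{k-1}<t\le T_k).\tag{15}$$
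The step at time $T_k$ therefore points toward the origin and has length in $[J_k/2,J_k]$. This gives (14) for $k+1$. By (15), $|w_t|\to\infty$ on $\Omega_n$. ∎

## Appendix D. Analysis for Algorithm 3

### D.1 Proof of Theorem 7

Fix $\epsilon>0$ and use Lemma 2. Put $\delta_t=\delta(w_t)$, $\psi_t=\psi(w_t;\xi_t)$ and $\Gamma_t=G_{r_0+1+\rho}(\xi_t)$. The $\Gamma_t$ are i.i.d. and integrable. Lemma 3 with $z=\pi(w_t)$ gives
$$\delta_{t+1}\le\delta_t+\eta_t\Gamma_t.\tag{16}$$
By the strong law and summation by parts, almost surely $\eta_t\Gamma_t\to0$ and $\delta_t=O(\ln t)$.

Choose $M$ with $\mathbb E[\Gamma_t\mathbf 1\{\Gamma_t>M\}]\le\gamma/8$, and fix $\zeta>0$. Almost surely, $2\eta_tM\max\{\delta_t,\rho\}\le\rho^2$ for all large $t$. For such $t$ with $\Gamma_t\le M$, inequality (5) gives
$$\delta_{t+1}^2\le\delta_t^2-2\eta_t\delta_t\psi_t+\eta_t^2M^2.$$
If also $\delta_t\ge\zeta$, concavity of the square root gives $\delta_{t+1}\le\delta_t-\eta_t\psi_t+\eta_t^2M^2/(2\zeta)$.

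Put
$$Y_t=-\psi_t\mathbf 1\{\Gamma_t\le M\}+\Gamma_t\mathbf 1\{\Gamma_t>M\},\qquad X_t=Y_t-\mathbb E[Y_t\mid\mathcal F_t].$$
When $\delta_t>0$ we have $\mathbb E[Y_t\mid\mathcal F_t]\le-3\gamma/4$. Using (16) when $\Gamma_t>M$, we obtain, for all large $t$ with $\delta_t\ge\zeta$,
$$\delta_{t+1}\le\delta_t+\eta_t(X_t-\gamma/2).$$

The variable $X_t$ is the sum of a bounded martingale difference and a centered i.i.d. integrable term. So $S_n=\sum_{t<n}X_t=o(n)$ almost surely. Summation by parts gives
$$\sum_{t=s}^{n-1}\eta_tX_t=\eta_{n-1}S_n-\eta_sS_s+\sum_{t=s+1}^{n-1}(\eta_{t-1}-\eta_t)S_t.$$
Since $t(\eta_{t-1}-\eta_t)=O(\eta_t)$, this is at most $\zeta+\frac\gamma4\sum_{t=s}^{n-1}\eta_t$ for all large $s$ and all $n>s$. Thus, if $s$ is large and $\delta_t\ge\zeta$ for $s\le t<n$, then
$$\delta_n\le\delta_s+\zeta-\frac\gamma4\sum_{t=s}^{n-1}\eta_t.$$
It follows that $\delta_t<\zeta$ infinitely often. By (16), every late excursion above $\zeta$ starts below $2\zeta$, and so it stays below $3\zeta$. As $\zeta$ is arbitrary, $\delta_t\to0$ almost surely. ∎

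### D.2 Proof of Theorem 8

**One step.** We use an exponential potential, as in drift analysis [12]. For $w\ne0$ put
$$v=w\min\{1,\rho/\|w\|\},\qquad\psi=\frac{f(v;\xi)-f(0;\xi)}{\|v\|},$$
and put $\psi=0$ for $w=0$. Lemma 3 applies with $z=0$ and $G=G_\rho(\xi)$. Assumption 4 gives $\mathbb E\psi\ge\frac\mu2\min\{\|w\|,\rho\}$. In particular $\sigma\ge\mu\rho/2$, so $K\ge1/4$.

Use the normalized quantities
$$x=\|w\|/\rho,\quad m=\max\{1,x\},\quad n=\mu\eta,\quad a=\eta G_\rho/\rho,\quad u=\eta\psi/\rho.$$
Then $|u|\le a$, $\mathbb Ea^2\le Kn^2$ and $\mathbb Eu\ge\frac n2\min\{x,1\}$. Let
$$y=\min\big\{-2xu+a^2m^2,\ (x+\min\{a,1\})^2-x^2\big\}.$$
By Lemma 3, $x_+^2\le x^2+y\le(x+1)^2$. Also $|y|\le3ma$.

The function $\Phi(s)=\cosh\sqrt s$ has a power series with positive coefficients, and
$$\Phi'(x^2)=\frac{\sinh x}{2x},\qquad\Phi''(x^2)\le\frac{\cosh x}{4x^2}.$$
Taylor's formula and $\cosh(x+1)\le e\cosh x$ therefore give
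$$\cosh x_+\le\cosh x+\Phi'(x^2)y+\tfrac12\Phi''((x+1)^2)y^2\le\cosh x-u\sinh x+\Big(\frac m2+\frac{9e}8\Big)a^2\cosh x.$$
Put $\Psi=\cosh x-1\ge x^2/2$. We have $\min\{x,1\}\sinh x\ge\Psi$ and $m/2+9e/8\le4m$. From $m\le1+\Psi/2$ we get $m\cosh x\le\frac32m\Psi+1$. Hence
$$\mathbb E\Psi_+\le(1-n/2+6mKn^2)\Psi+4Kn^2.$$
In particular,
$$\mathbb E\Psi_+\le(1-n/4)\Psi+4Kn^2\qquad\text{if }24Kmn\le1.\tag{17}$$
For every $x$, inequality (5) also gives
$$\mathbb E[1+x_+^2]\le(1+Kn^2)(1+x^2).\tag{18}$$

**Paths that travel far.** The condition on $T$ gives $\Lambda\ge2\max\{1,x_0\}$, so $E\ge96$. Since $n_t\le8/E=1/(24K\Lambda)$, inequality (17) applies while $x_t\le\Lambda$. Also $E^2=192KT$, so
$$K\sum_{t<T}n_t^2\le\frac{32KT}{E^2}+\frac{64K}{E-1}\le\frac16+\frac2{3\Lambda}\le\frac12.$$
Let $S$ be the first time that $x_t>\Lambda$. By (17), $\mathbb E\Psi_{S\wedge T}\le\Psi_0+2$. Hence
$$\mathbb P(S\le T)\le\frac{\cosh(\Lambda/2)+1}{\cosh\Lambda-1}=\frac{e^{-\Lambda/2}}{(1-e^{-\Lambda/2})^2}\le2.51\,e^{-\Lambda/2}.$$
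At time $S$ we have $1+x_S^2\le1+(\Lambda+1)^2\le2.5\Lambda^2$. Applying (18) from that time gives
$$\mathbb E[x_T^2\mathbf 1\{S\le T\}]\le2.5\,e^{1/2}\Lambda^2\,\mathbb P(S\le T)\le10.5\,\Lambda^2e^{-\Lambda/2}.\tag{19}$$

**The remaining paths.** The numbers $Y_t=\mathbb E[\Psi_t\mathbf 1\{S>t\}]$ satisfy $Y_{t+1}\le(1-n_t/4)Y_t+4Kn_t^2$. During the first half of the run $n_t=8/E$. Since $T/E=\Lambda$,
$$Y_{T/2}\le e^{-\Lambda}\Psi_0+128K/E\le e^{-\Lambda/2}+128K/E.$$
During the second half,
$$Y_{T/2+j+1}\le\Big(1-\frac2{E+j}\Big)Y_{T/2+j}+\frac{256K}{(E+j)^2}.$$
Induction gives $Y_{T/2+j}\le e^{-\Lambda/2}+256K/(E+j)$. Therefore
$$\mathbb E[x_T^2\mathbf 1\{S>T\}]\le2Y_T\le2e^{-\Lambda/2}+1024K/T.$$
Add (19), use $\Lambda\ge2$ and multiply by $\rho^2$ to obtain the first inequality of the theorem. The second follows because $\Lambda^4e^{-\Lambda/2}$ is bounded and $\rho^2/\Lambda^2=192\sigma^2/(\mu^2T)$. ∎

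## Appendix E. Proof of the Lower Bound (Theorem 9)

**The case $T\le T_*/32$.** We combine the string-guessing argument of [6] with a rarely informative sample, a device also used in [3]. Put
$$d=\lfloor R^2/(4\rho^2)\rfloor\ge R^2/(8\rho^2),\qquad p=\mu^2\rho^2/\sigma^2\le1/4.$$
Let $w_*=2\rho s$ with $s$ uniform on $\{-1,1\}^d$, so that $\|w_*\|\le R$. Define $F=\max\{h_1,h_2\}$, where
$$h_1(w)=\frac\mu2\|w-w_*\|^2,\qquad h_2(w)=\frac\mu2\big(\|w\|^2-4\rho^2d\big)+8\mu\rho d\Big(\|w-w_*\|_\infty-\frac{3\rho}2\Big).$$
With $x=\|w-w_*\|_\infty$,
$$h_2-h_1=\mu\langle w-w_*,w_*\rangle+8\mu\rho d\,(x-3\rho/2),\qquad|\langle w-w_*,w_*\rangle|\le2\rho d\,x.$$
Thus $F=h_1$ when $x\le\rho$, and $F=h_2$ when $x\ge2\rho$. Let $f(\cdot\,;\xi)$ equal $F/p$ with probability $p$ and $0$ otherwise. Then $\mathbb EG_\rho^2=\mu^2\rho^2/p=\sigma^2$, and Assumptions 1–4 hold.

We tell the method whether each sample is nonzero. When it is, we reveal signs as follows. For the query $w$, scan the coordinates in decreasing order of $|w_i|$, breaking ties by index. Reveal each $s_i$, and stop at the first one that differs from $\operatorname{sign}(w_i)$, where $\operatorname{sign}(0)=1$.

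If the scan stops at $i$, then $|w_i-w_{*,i}|=|w_i|+2\rho$. This is at least $2\rho$, and at least $|w_j-w_{*,j}|$ for every later $j$. So $F(w)=h_2(w)$, and the maximum defining $\|w-w_*\|_\infty$ is attained at a scanned coordinate. Choose as $\nabla F(w)$ the subgradient of $h_2$ given by the first such coordinate. The revealed signs then determine the oracle's answer. If the scan does not stop, all of $s$ is revealed and the answer is again determined.

Given everything revealed so far, the other signs are independent and uniform. Each newly revealed sign stops the scan with probability $1/2$. The expected number of signs revealed in $T$ rounds is therefore at most $2pT\le d/2$. Each unrevealed coordinate contributes at least $4\rho^2$ to the conditional mean squared error. Averaging over $s$ gives
$$\mathbb E\|\bar w-w_*\|^2\ge2\rho^2d\ge R^2/4,$$
and some fixed $s$ satisfies the same bound.

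**The case $T>T_*/32$.** This is the standard two-point argument. Let $d=1$ and $f(w;\xi)=\frac\mu2(w-\xi)^2$, where $\xi$ is Gaussian with mean $w_*$ and standard deviation $b=\sigma/(2\mu)$. Then $\mathbb EG_\rho^2\le\mu^2(b+\rho)^2\le\sigma^2$, and Assumptions 1–4 hold.

Take $w_*=\pm\Delta$ with $\Delta=b/(2\sqrt T)$. The bound on $T$ gives $\Delta\le\rho\le R$. Let $P_\pm$ be the two joint laws of the $T$ samples and the method's own randomness. Their Kullback–Leibler divergence is $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. The average of the two risks is at least
$$\frac12\int\big[(\bar w-\Delta)^2+(\bar w+\Delta)^2\big]\min\{dP_+,dP_-\}\ge\frac{\Delta^2}2=\frac{\sigma^2}{32\mu^2T}.\qquad∎$$
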